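# The Price of a Linear Cache: An Unconditional Depth Hierarchy for DeltaFormer with Fixed Key Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer replaces the cached values of a Transformer by the solution of a linear recurrence. The recurrence lets one layer solve problems believed to lie outside $TC^0$, and its linearity lets the layer be trained in parallel. We show, without any complexity conjecture, that this linearity has a price.

The task is to execute a straight-line program over a prime field, given one line per token. We consider causal models with fixed depth, number of heads and key dimension. Their kernels are softmax, exponential or piecewise linear, their feed-forward maps are arbitrary, and their value dimension and precision are $n^{o(1)}$. We assume that the recurrence is exact and stays within the numerical range, and that the answer does not depend on the last bit of a head's output.

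For words of $C\log n$ bits, with $C$ a large enough constant, we prove that $L$ layers need $n^{1-o(1)}$ chain-of-thought tokens to execute a family of programs with at most $n$ lines and multiplicative depth $L$. This remains true if arbitrary recurrent heads with $n^{o(1)}$ bits of state are mixed in. With $L+1$ layers, no chain of thought is needed. If the recurrence over the cache may be nonlinear, a single layer executes every program.

## 1 Introduction

The Transformer owes much of its success to parallel training, and the same parallelism restricts what it can compute. At constant depth and logarithmic precision it lies in $TC^0$ [1]. Tasks such as state tracking and code execution are therefore expected to require a chain of thought.

Xu et al. [2] proposed DeltaFormer to relax this restriction. Each cached value is corrected by attending to the earlier cached values of the same layer, so information can travel along arbitrarily long paths within one layer. The corrections form a triangular linear system, which can be solved in parallel. One layer tracks the exchanges of many objects, and in their experiments it decides reachability in acyclic graphs.

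Xu et al. view the design as one point on a trade-off between parallelism and expressivity, and they suggest that it may need fewer layers and fewer reasoning tokens. The limit they give is membership in $NC^2$. That is not known to exclude any problem in $P$. Does keeping the recurrence linear provably give anything up?

We prove that it does. On programs of moderate numerical weight, one DeltaFormer layer executes any number of linear steps. In the worst case, however, each round of multiplications costs one more layer. A model that is one layer short needs almost as many reasoning tokens as the program has lines.

Our contributions are the following.

- **A lower bound.** Fix the number of heads and the key dimension, let the value dimension and precision be $n^{o(1)}$, and make the numerical assumptions of Section 3.3. For words of $C\log n$ bits, $L$ layers need $n^{1-o(1)}$ generated tokens on programs of multiplicative depth $L$ (Theorem 1). The bound also holds on average, and for hybrids with recurrent heads of $n^{o(1)}$ bits.
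- **Matching constructions.** The same programs are executed by $L+1$ layers with no generated tokens, so the hierarchy is exact. One layer with a nonlinear recurrence executes all programs, so linearity is the cause (Theorem 2).

## 2 Related Work

**Circuit Complexity** Most limits on sequence models place the model in a circuit class and then appeal to a conjectured separation [1, 2]. Closest to our question, Merrill et al. [3] place linear RNNs in $PNC^1$ and show that nonlinear RNNs solve logspace-complete or $P$-complete problems, depending on precision. Their separation of linear from nonlinear recurrence is conditional and concerns states of fixed dimension. Ours is unconditional and concerns recurrences over a growing cache.

**Model Architecture** DeltaFormer extends DeltaNet [4, 5] to nonlinear kernels. The kernel is nonlinear in the keys, but the recurrence remains linear in the cached values. Nonlinear recurrence through a cache appears, in a more general form, in the Feedback Transformer [6].

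**Unconditional Lower Bounds** Communication arguments were first applied to one-layer Transformers [7, 8]. Chen, Peng and Wu [9] obtained the first bound for multi-layer decoders, and Ye et al. [10] extended it to hybrids with recurrent layers of small state. Both allow the key dimension to grow, which we do not. In both, however, an attention reply depends only on the previous layer, and the hard task is solved by a constant number of reasoning tokens. Kozachinskiy et al. [11] treat multi-layer RNNs and linear attention at infinite precision. Chain-of-thought lower bounds have been proved for one layer [8] and for hard attention [12]. We know of no earlier unconditional lower bound for multi-layer DeltaFormer.

**Techniques** From [9] we take blocks of decreasing length and a selector that earlier blocks cannot see. Our three-block gadget resembles Pătraşcu's multiphase game [13]. We also use asymmetric communication [14], the point location method of Dobkin and Lipton [15], polynomial approximation of attention [16], and an entropy form of the inner-product extractor [17].

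## 3 Method

### 3.1 DeltaFormer as a Model of Computation

A model has $L$ layers with $H$ heads each, key dimension $d$, value dimension $D$ and precision $p\ge2$. The state $h_t^\ell$ of position $t$ consists of $t$, its token, and all head outputs it has received in layers $1,\dots,\ell$. A head of layer $\ell$ has one of two types.

A *delta head* obtains $k_t,w_t,q_t\in\mathbb R^d$, $v_t\in\mathbb R^D$ and $\alpha_t,\beta_t\in\mathbb R$ as arbitrary functions of $h_t^{\ell-1}$. It then applies the general rule of [2]:

$$u_t=\alpha_tv_t-\beta_t\sum_{i<t}\kappa_1(k_i,w_t)\,u_i,\tag{1}$$

$$o_t=\sum_{i\le t}\kappa_2(k_i,q_t)\,u_i.\tag{2}$$

Write Eq. 1 as $u=\alpha v+Au$, with $A$ strictly lower triangular. Ordinary attention is the case $\beta_t=0$.

A *finite-state head* computes $o_t=f(o_{t-1},h_t^{\ell-1})\in\{0,1\}^{pD}$ from a fixed $o_0$, for an arbitrary function $f$. This covers any linear or nonlinear RNN whose state fits in $pD$ bits.

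After reading the prompt, the model generates at most $m$ tokens and then answers. Each new token, the decision to stop, and the answer are arbitrary functions of the final state of the last position. In particular, continuous thoughts are allowed.

### 3.2 Program Execution

Let $\mathbb F$ be a prime field, with word size $\lambda=\log_2|\mathbb F|$. A *program* is a sequence of lines, one per token. Line $t$ has one of the forms

$$x_t=c,\qquad x_t=c\,x_i,\qquad x_t=x_i+x_j,\qquad x_t=x_ix_j,$$

where $c\in\{0,\dots,|\mathbb F|-1\}$ and $i,j<t$ are distinct. We call these constant, scaling, sum and product lines. The answer is the value of the last line in $\mathbb F$.

The *multiplicative depth* is the largest number of product lines on a dependency path. Let $E$ be the integer matrix whose row $t$ holds the coefficients of line $t$ if it is a scaling or sum line, and is zero otherwise. The *weight* of the program is $\|(I-E)^{-1}\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum.

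Let $\mathcal P(n,\mathbb F,L)$ be the set of programs with at most $n$ lines, multiplicative depth at most $L$, and weight at most $n|\mathbb F|$.

### 3.3 Beyond the Expressivity of DeltaFormer

**Assumption 1 (kernels)** *Each kernel is the softmax of $k^\top w$ over the range of its sum, or $\exp(k^\top w)$, or $\varphi(k^\top w)$. Here $\varphi$ is affine on each of at most $p$ intervals, and its breakpoints, slopes and intercepts are ratios of $p$-bit integers.*

**Assumption 2 (range)** *The entries of $k_t,w_t,q_t,v_t,\alpha_t,\beta_t$ are multiples of $2^{-p}$ of absolute value at most $2^p$. On the inputs considered, the sequence length, the absolute kernel values and $\|(I-A)^{-1}\|_\infty$ are always at most $2^p$.*

**Assumption 3 (rounding)** *Eqs. 1 and 2 are exact, and a delta head may return any vector of multiples of $2^{-p}$ that is entrywise within $2^{-p}$ of $o_t$. A* run *is one choice of all these roundings. The model* solves *an input if every run gives the correct answer.*

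**Theorem 1** *For all $L,H,d\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Suppose that*

$$(m+1)(pD)^C\le\min\{n,\ |\mathbb F|^{1/C}\}.\tag{3}$$

*Then there is a distribution on $\mathcal P(n,\mathbb F,L)$ such that every model with parameters $L,H,d,D,p,m$ satisfying Assumptions 1–3 solves a random input with probability at most $\varepsilon$.*

The proof is in Appendices A and B. Taking $\varepsilon=1/2$ gives the following.

**Corollary 1** *Fix $L,H,d$ and let $pD=n^{o(1)}$. Suppose a model satisfying Assumptions 1–3 solves every program in $\mathcal P(n,\mathbb F,L)$.*

*(a) If $\lambda\ge C\log_2n$, then $m\ge n^{1-o(1)}$.*

*(b) If $n\le|\mathbb F|\le2n$, then $m\ge n^{1/C-o(1)}$.*

Part (b) gives one task that is hard at every constant depth: executing programs of at most $n$ lines on words of about $\log_2 n$ bits.

#### 3.3.1 Re-examining the Assumptions

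Assumption 1 covers the linear, ReLU, exponential and softmax kernels tested in [2]. It also covers their rounding kernel when the inner products span at most $p$ steps.

The bound on $(I-A)^{-1}$ in Assumption 2 is automatic when $\kappa_1$ is softmax and $|\beta_t|\le1$. In that case $\|A\|_\infty\le1$, and the Neumann series has at most one term per position.

Assumption 3 reflects the fact that recurrent decoding and chunk-wise training are meant to compute the same function. Some such condition is needed to speak of linearity at all, because rounding inside Eq. 1 is itself a nonlinearity.

Fixed key dimension does not make the model weak. By Theorem 2(a) below, one layer with $d=5$ executes every program made of constants and copies. This problem is hard for logarithmic space: list the time-stamped configurations of a machine in reverse time order, and let each copy the value of its successor.

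### 3.4 Where Linearity Is Used

A hard program has $L$ levels. Each level transforms the current vector $x$ using three blocks of sharply decreasing length:

1. The first computes many random linear images $y^1,y^2,\dots$ of $x$.
2. The second computes one more random linear image $z$.
3. The third selects an index $J$ and takes dot products between segments of $y^J$ and $z$.

Suppose that $x$ first becomes readable in layer $\ell$. The first block cannot prepare the products, because it precedes the second. The second cannot either, because it does not know $J$ and is too short to fetch all the $y^j$.

The third block receives both factors. By linearity, however, anything a later token reads from its layer-$\ell$ cache is a sum of separate contributions from the source blocks. Those blocks could supply such sums with little communication, whereas dot products require a lot. The output of the level therefore stays hidden until layer $\ell+1$.

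The main difficulty is that a block's queries might carry its random coefficients to an earlier block. This is where we use the fixed key dimension. We show that a query can be answered while revealing only $O(\log n)$ bits about it, however precise it is.

## 4 Matching Constructions

**Theorem 2** *The following hold with $d\le5$, $H\le2$, $D\le2$, $p=O(\log(n|\mathbb F|))$ and $m=0$.*

*(a) For every $L\ge0$, a model with $L+1$ layers of ReLU delta heads satisfies Assumptions 1–3 and solves every program in $\mathcal P(n,\mathbb F,L)$.*

*(b) Replace Eq. 1 by $u_t=\sigma\big(h_t^0,\sum_{i<t}\kappa_1(k_i,w_t)u_i\big)$ for a suitable function $\sigma$. Then one layer with one head solves every program with at most $n$ lines.*

*(c) An ordinary softmax Transformer with $2L+1$ layers solves every program in the support of the distribution in Theorem 1.*

The proof is in Appendix C. As in the lower bound, the position-wise maps are unrestricted. Here they perform only indexing, rounding and arithmetic.

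## 5 Discussion

**Expressivity.** The layer in Theorem 2(b) has the same cache and the same kind of attention weights as a DeltaFormer layer. It differs only in applying a function before a value is cached. That function also removes the triangular linear system on which chunk-wise training rests. Corollary 1(b) shows that, under our assumptions, no constant number of linear layers replaces it.

**Hybrids.** One might combine a linear recurrence over a large cache with a nonlinear recurrence over a small state, hoping to gain the benefits of both. Theorem 1 covers such models, since finite-state heads are arbitrary. On these programs they do not save even one layer.

**Scaling.** Xu et al. ask whether DeltaFormer favors shallower networks. Theorem 2(a) supports this for long linear computations. Theorems 1 and 2(c) show that the saving is not universal: within our parameter range, $L$ DeltaFormer layers cannot simulate $2L+1$ ordinary attention layers.

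## 6 Limitations

We do not prove the lower bound for growing key dimension, or for programs spelled out over a fixed vocabulary. The argument needs a token to carry more entropy than its queries reveal. Reasoning tokens must follow the prompt and cannot be interleaved with it. Models whose answers rely on rounding artifacts are not covered. Finally, our constant $C$ grows exponentially with $L$, so the result is asymptotic, and we report no experiments.

## 7 Conclusion

For DeltaFormer with fixed key dimension and number of heads, and under the stated numerical assumptions, programs of multiplicative depth $L$ and moderate weight take exactly $L+1$ layers. For large enough words, losing one layer costs a nearly linear chain of thought. A nonlinear recurrence needs one layer at every depth. Whether the same hierarchy holds for growing key dimension remains open.

## A Rewriting DeltaFormer as a Protocol

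Cut the sequence into consecutive blocks, each held by one player. We construct a deterministic protocol that produces a run of the model. In this appendix, hidden constants depend only on $d$, and messages are padded to fixed lengths. Put $\Lambda=12p$.

### A.1 Answering a Query While Learning Little About It

**Lemma 1 (after [15])** *One player holds $K\ge2$ affine forms on $\mathbb R^d$ with $B$-bit integer coefficients, and another holds a point $w$. The first can learn the signs, in $\{-,0,+\}$, of all her forms at $w$ by asking for the signs of $O(\log K)$ adaptively chosen forms with $O(B)$-bit coefficients.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Write $w=(w',w_d)$, and write the forms as $f_i=c_iw_d+g_i(w')$. Recursively find the signs of the forms $g_i$ with $c_i=0$, and of the forms $c_jg_i-c_ig_j$ with $c_i,c_j\ne0$. There are at most $K^2$ of these.

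The signs determine the order, including ties, of the roots $-g_i(w')/c_i$. A binary search using the forms $f_i$ then locates $w_d$ among the roots. ∎

Fix a delta head and one of its two kernels. Write $w$ for the corresponding query of position $t$, and $\kappa_{ti}$ for the kernel value at key $i$.

**Lemma 2** *There is a protocol, called a* search, *between the holder of $w$ and an earlier block $G$, with the following properties.*

1. *Its messages depend only on $w$ and the keys of $G$. The holder of $w$ sends $O(\log(p|G|))$ bits, and $G$ sends $p^{O(1)}$ bits.*
2. *From its keys and the messages, $G$ obtains vectors $\phi_i\in\mathbb R^R$ for $i\in G$, where $R=p^{O(1)}$.*
3. *After searching every earlier block, the block containing $t$ obtains a vector $\psi_{t,G}\in\mathbb R^R$ for each of them, and numbers $\tilde\kappa_{ti}$ for its own positions $i$. Put $\tilde\kappa_{ti}=\psi_{t,G}^\top\phi_i$ for $i\in G$. Then $|\tilde\kappa_{ti}-\kappa_{ti}|\le2^{-\Lambda}$ for every $i$ in the range of the sum.*

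*All entries of $\phi_i$ and $\psi_{t,G}$ have absolute value at most $2^{p^{O(1)}}$.*

*Proof.* We distinguish two cases.

**Case 1: a piecewise linear kernel.** Apply Lemma 1, after clearing denominators, to the forms $k_i^\top w-\theta$, where $i\in G$ and $\theta$ is a breakpoint. The block learns the piece $s\mapsto c_is+c_i'$ that applies to each key. Take $\phi_i=(c_ik_i,c_i')$ and $\psi_{t,G}=(w,1)$. All kernel values are then exact.

**Case 2: the exponential or softmax kernel.** Apply Lemma 1 to the forms $(k_i-k_j)^\top w$ and $(k_i-k_j)^\top w+3\Lambda$, for $i,j\in G$. The block learns a key $k_*$ that maximizes $k_i^\top w$. It also learns which of the numbers $s_i=(k_i-k_*)^\top w$ lie in $[-3\Lambda,0]$.

Let $T$ be the Taylor polynomial of $e^s$ of degree $30\Lambda$. On that interval its error is at most $\eta=e^{-3\Lambda}$. Let $\psi_0$ list the $p^{O(1)}$ monomials in $w$ of degree at most $30\Lambda$. If $s_i\ge-3\Lambda$, let $\phi_i$ be the coefficient vector of the polynomial $T((k_i-k_*)^\top w)$. Otherwise let $\phi_i=0$. In both cases,

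$$\big|e^{k_*^\top w}\psi_0^\top\phi_i-e^{k_i^\top w}\big|\le\eta\,e^{k_*^\top w}.\tag{4}$$

The block sends $k_*$ and $\sum_{i\in G}\phi_i$. The entries of all the $\phi_i$ have the common denominator $(30\Lambda)!\,2^{30\Lambda p}$, so this takes $p^{O(1)}$ bits.

For the exponential kernel, take $\psi_{t,G}=e^{k_*^\top w}\psi_0$, and use exact values within the block of $t$. The error is at most $2^p\eta\le2^{-\Lambda}$.

For softmax, let $\nu$ be the true normalizer. The right side of Eq. 4 is at most $\eta\nu$. The sums received from the earlier blocks, together with the exact terms of its own block, give the querying player an estimate $\tilde\nu$ with $|\tilde\nu-\nu|\le2^p\eta\nu$. Divide the preceding choices by $\tilde\nu$. The error is at most $2(1+2^p)\eta\le2^{-\Lambda}$.

The bounds on the entries follow from Assumption 2 and the degree of $T$. ∎

### A.2 The Simulation

We process the layers in order, and within a layer the blocks from left to right. For a delta head, let $\tilde A_{ti}=-\beta_t\tilde\kappa_{ti}$, using the first kernel.

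A block $G$ stores its approximate cache as a sum over source blocks,

$$\tilde u_G=\sum_{G'\le G}\tilde u^{G'}_G .$$

A *lookup* to $G$ consists of a search followed by the *reply*

$$\mathrm{Rep}=\sum_{G'\le G}\mathrm{trunc}\Big(\sum_{i\in G}\phi_i\,(\tilde u_i^{G'})^\top\Big)\in\mathbb R^{R\times D}.\tag{5}$$

Here trunc keeps $p^{O(1)}$ fractional bits. We keep enough that $\mathrm{Rep}^\top\psi_{t,G}$ is entrywise within $2^{-\Lambda}$ of $\sum_{i\in G}\tilde\kappa_{ti}\tilde u_i$.

It remains to define the summands. Each position $t\in G$ makes a lookup with $w_t$ to each earlier block $G'$, and forms $e_t^{G'}=-\beta_t\,\mathrm{Rep}^\top\psi_{t,G'}$. Put $e_t^G=\alpha_tv_t$, and set

$$\tilde u_G^{G'}=(I-\tilde A_{GG})^{-1}e_G^{G'}\qquad(G'\le G).\tag{6}$$

Each position also makes a lookup with $q_t$ to each earlier block. It adds the terms from its own block to estimate $o_t$, and rounds to the nearest multiples of $2^{-p}$.

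For a finite-state head, a lookup to $G$ has no search, and its reply is the state at the end of $G$. The first position of the next block makes this lookup.

The computation at a position uses no later position. The last block can therefore be extended one generated token at a time.

**Lemma 3** *The simulation produces a run of the model. In a lookup to $G$, the asking side sends $O(\log(p|G|))$ bits. There is a bound $b=(pD)^{O(1)}$ on both the number of bits that $G$ sends and the length of any one summand of Eq. 5.*

*Proof.* Suppose inductively that the states entering a layer belong to a run, so that Assumption 2 applies. Measure vectors by their largest entry. Then $\|u\|\le2^{3p}$ and $\|\tilde A-A\|_\infty\le2^{2p-\Lambda}$. It follows that $\|(I-\tilde A)^{-1}\|_\infty\le2^{p+1}$.

Summing Eq. 6 over $G'$ gives $\tilde u=\alpha v+\tilde A\tilde u+\rho$ with $\|\rho\|\le2^{2p-\Lambda}$. Hence

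$$\|\tilde u-u\|=\big\|(I-\tilde A)^{-1}\big((\tilde A-A)u+\rho\big)\big\|\le2^{6p+2-\Lambda}.$$

The estimate of $o_t$ therefore has error at most $2^{8p+3-\Lambda}\le2^{-p-1}$. After rounding, it is an output allowed by Assumption 3.

The inverse in Eq. 6 is a diagonal block of $(I-\tilde A)^{-1}$, and $\|e_G^{G'}\|\le2^{O(p)}$. So every $\tilde u_G^{G'}$ is bounded by $2^{O(p)}$. Together with Lemma 2, this gives the message lengths. ∎

## B Proof of Theorem 1

### B.1 An Entropy Lemma for Dot Products

Write $\mathbb H$ for Shannon entropy in bits. For a random vector $X\in\mathbb F^N$, define its *deficiency* given $W$ as

$$\operatorname{def}(X\mid W)=1-\frac{\mathbb H(X\mid W)}{N\lambda}.$$

We use three standard facts.

- **(F1)** Further conditioning cannot lower the deficiency. Conditioning on a string of $c$ bits raises it by at most $c/(N\lambda)$.
- **(F2)** If $X$ is cut into parts of equal length, their average deficiency is at most that of $X$.
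- **(F3)** In a deterministic protocol with independent inputs, the inputs remain independent given the transcript $\tau$. If a player's input $X$ is uniform in $\mathbb F^N$ and she sends $c$ bits, then $\operatorname{def}(X\mid\tau)\le c/(N\lambda)$.

The first part of (F3) is the rectangle property of protocols. The second holds because her messages and the other inputs determine $\tau$.

For $X,Y\in\mathbb F^{Ms}$, cut both vectors into $M$ segments of length $s$. Let $X\star_sY\in\mathbb F^M$ list the dot products of corresponding segments.

**Lemma 4** *Let $s$ be even and let $X^1,\dots,X^K,Y\in\mathbb F^{Ms}$. Suppose that $X=(X^1,\dots,X^K)$ and $Y$ are independent given $W$. Then*

$$\operatorname{def}(X^1\star_sY,\dots,X^K\star_sY\mid Y,W)\le2\operatorname{def}(X\mid W)+2\operatorname{def}(Y\mid W)+2/s.$$

*Proof.* By averaging, we may fix the value of $W$.

First let $K=M=1$. Suppose that $Y$ lies in a given subspace of dimension at most $s/2$ with probability $\mu$. Then $\mathbb H(Y)\le1+s\lambda(1-\mu/2)$, so

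$$\mu\le\mu_0:=2\operatorname{def}(Y)+2/s.$$

Let $\mathbf Y$ be a matrix, independent of $X$, whose $s/2$ rows are independent copies of $Y$. Each row lies in the span of the previous rows with probability at most $\mu_0$. Thus $\mathbb E\operatorname{rank}\mathbf Y\ge(1-\mu_0)s/2$.

Given $\mathbf Y$ and $\mathbf YX$, the vector $X$ lies in an affine space of dimension $s-\operatorname{rank}\mathbf Y$. Therefore

$$\frac s2\,\mathbb H(X^\top Y\mid Y)\ \ge\ \mathbb H(\mathbf YX\mid\mathbf Y)\ \ge\ \mathbb H(X)-\Big(s-\frac{(1-\mu_0)s}{2}\Big)\lambda.$$

Dividing by $s\lambda/2$ proves this case.

In general, list the segments of $X$ as $X_1,\dots,X_{KM}$, and let $Y_{(i)}$ be the segment paired with $X_i$. By the chain rule and independence, the entropy of all the dot products given $Y$ is at least

$$\sum_i\mathbb H(X_i^\top Y_{(i)}\mid X_{<i},Y)=\sum_i\mathbb H(X_i^\top Y_{(i)}\mid X_{<i},Y_{(i)}).$$

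Apply the first case to each term, conditioned on $X_{<i}$. The average of $\operatorname{def}(X_i\mid X_{<i})$ equals $\operatorname{def}(X)$. The average of $\operatorname{def}(Y_{(i)})$ is at most $\operatorname{def}(Y)$ by (F2). ∎

### B.2 The Hard Programs

We may assume $\varepsilon\le1$. Put

$$\delta=\varepsilon\,8^{-L}/6,\qquad g=2HL(3L+1).$$

Let $r$ be the least even integer with $r\ge12gb/\delta$, where $b$ is from Lemma 3. Define

$$N_\ell=(m+1)\,r^{4(L-\ell)}\quad(0\le\ell<L),\qquad N_L=1,\qquad M_\ell=N_{\ell-1}/r\quad(1\le\ell\le L).$$

The first block consists of $N_0$ uniformly random constants, forming a vector $x^{(0)}$. For $\ell=1,\dots,L$, level $\ell$ adds three blocks. All random choices are uniform and independent.

- Block $G_S$ draws $S^1,\dots,S^{r^2}\in\mathbb F^{N_{\ell-1}}$ and computes every $y^j=S^j\star_rx^{(\ell-1)}\in\mathbb F^{M_\ell}$.
- Block $G_Z$ draws $Z\in\mathbb F^{N_{\ell-1}}$ and computes $z=Z\star_rx^{(\ell-1)}\in\mathbb F^{M_\ell}$.
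- Block $G_F$ draws $J\in\{1,\dots,r^2\}$ and computes $x^{(\ell)}=y^J\star_{M_\ell/N_\ell}z\in\mathbb F^{N_\ell}$.

A dot product of length $s$ is written as $s$ lines for its terms, followed by $s-1$ sum lines. The terms are scaling lines in $G_S$ and $G_Z$, and product lines in $G_F$. The three blocks have at most $2r^2N_{\ell-1}$, $2N_{\ell-1}$ and $2M_\ell$ lines, respectively.

The last block holds one line that copies $x^{(L)}$, followed by the generated tokens. At most $3L+1$ blocks precede any position, so each position makes at most $g$ lookups in total.

The program has $n_0\le4(m+1)r^{4L+2}$ lines and multiplicative depth $L$. Any two lines are joined by at most one path in $E$, and such a path uses at most one scaling line. So the weight is at most $n_0|\mathbb F|$.

Since $r=(pD)^{O(1)}$, Eq. 3 with a large enough $C$ gives $pn_0\le\min\{n,|\mathbb F|^{1/C}\}$. The program thus lies in $\mathcal P(n,\mathbb F,L)$. Moreover, the asking side of any lookup sends at most $a=O(\log(pn_0))=O(\lambda/C)$ bits. Enlarging $C$, we obtain

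$$\frac{2ga}{\lambda}\le\frac\delta2,\qquad\frac{gb}{r}\le\frac{\delta}{12},\qquad\frac1\lambda\le\frac\varepsilon2.\tag{7}$$

### B.3 Each Level Stays Hidden for One More Layer

Let $P_\ell$ be the program up to the end of level $\ell$. An *$\ell$-tester* is a deterministic algorithm that makes at most

$$Q_\ell=6gM_\ell/r$$

adaptive lookups to blocks of $P_\ell$, in layers $1,\dots,\ell$. It may use the layers in any order, with queries of its choice. Its *view* consists of all messages in these lookups. A $0$-tester makes no lookups. Note that $Q_\ell=6gr^2N_\ell$ for $1\le\ell<L$.

**Lemma 5** *For $0\le\ell\le L$, the view $V$ of every $\ell$-tester satisfies*

$$\operatorname{def}(x^{(\ell)}\mid V)\le\epsilon_\ell:=3\delta(8^\ell-1).$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ is immediate, since $x^{(0)}$ is uniform.

For $\ell\ge1$, abbreviate $P=P_{\ell-1}$, $x=x^{(\ell-1)}$, $N=N_{\ell-1}$, $M=M_\ell=N/r$ and $\epsilon=\epsilon_{\ell-1}$. Consider three players with independent inputs. One holds $P$, Alice holds $S=(S^1,\dots,S^{r^2})$, and Bob holds $Z$. For a fixed value $j$ of $J$, the text of $G_F$ is public.

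**Step 1: the early transcript.** Let $\tau_j$ consist of the following messages of the simulation with $J=j$:

- all lookups made by $G_S$, $G_Z$ and $G_F$ in layers $1,\dots,\ell-1$;
- the layer-$\ell$ searches, without their replies, from $G_Z$ to $G_S$, and from $G_F$ to $G_S$ and $G_Z$.

Keys and queries of layer $\ell$ depend only on earlier layers. Hence $\tau_j$ is the transcript of a protocol among the three players. It determines the states of $G_F$ after layer $\ell-1$, and all the summands of its caches in earlier layers.

Let $\tau_*$ combine the $\tau_j$ for all $j$. The lookups and searches made by $G_S$ and $G_Z$ do not depend on $j$, so we list them once. This is again the transcript of a protocol.

The number of lookups to $P$ in $\tau_*$ is at most

$$g(2r^2N+2N+2r^2M)\le6gr^2N,$$

and all are in layers below $\ell$. For fixed $S$ and $Z$, the transcript $\tau_*$ is therefore a function of the view of an $(\ell-1)$-tester. By induction and (F1),

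$$\operatorname{def}(x\mid\tau_j)\le\operatorname{def}(x\mid\tau_*)\le\operatorname{def}(x\mid\tau_*,S,Z)\le\epsilon.\tag{8}$$

In $\tau_j$, Bob sends at most $2Nga$ bits as an asker and at most $2Mgb$ bits to $G_F$. In $\tau_*$, Alice sends at most $2r^2Nga$ bits as an asker and at most $(2N+2r^2M)gb$ bits to later blocks. By (F3) and Eq. 7,

$$\operatorname{def}(Z\mid\tau_j)\le\delta,\qquad\operatorname{def}(S\mid\tau_*)\le\delta.\tag{9}$$

**Step 2: both factors remain unpredictable given $P$.** Let $U$ consist of Alice's replies to the layer-$\ell$ lookups of $G_Z$. It has at most $2Ngb$ bits and does not depend on $j$. It is a function of $(P,S,\tau_j)$, because Alice can simulate her own lookups once she knows $P$.

Given $\tau_j$, the inputs $P,S,Z$ are independent, and $z$ is a function of $Z$ and $x$. Lemma 4 and Eqs. 8 and 9, with $2/r\le\delta$, give

$$\operatorname{def}(z\mid P,\tau_j,U)\le\operatorname{def}(z\mid P,S,\tau_j)=\operatorname{def}(z\mid x,\tau_j)\le2\epsilon+3\delta.\tag{10}$$

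Let $y=(y^1,\dots,y^{r^2})$. The same argument with $\tau_*$ gives

$$\operatorname{def}(y\mid P,\tau_*)=\operatorname{def}(y\mid x,\tau_*)\le2\epsilon+3\delta.$$

The vector $y$ has $r^2M=rN$ entries, so conditioning on $U$ adds at most $2gb/r\le\delta$. Since $\tau_*$ determines each $\tau_j$, facts (F1) and (F2) yield

$$\frac1{r^2}\sum_j\operatorname{def}(y^j\mid P,\tau_j,U)\le\operatorname{def}(y\mid P,\tau_*,U)\le2\epsilon+4\delta.\tag{11}$$

**Step 3: the tester can be served cheaply.** Fix an $\ell$-tester and a value $j$. Make $P$, $\tau_j$ and $U$ public. Alice can now compute all keys and cache summands of $G_S$ through layer $\ell$. Bob can do the same for $G_Z$, using $U$. We claim that they can answer any lookup of the tester by announcing at most $2b$ bits.

i. A lookup to a block of $P$ needs no message.

ii. A lookup to $G_S$ or $G_Z$ is answered by its holder with at most $b$ bits.

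iii. A lookup to $G_F$ in a layer below $\ell$ is determined by $\tau_j$.

iv. Consider a lookup to $G_F$ for a finite-state head of layer $\ell$. Bob announces the state at the end of $G_Z$. The inputs of this head in $G_F$ are public, so the reply is determined.

v. Consider a lookup to $G_F$ for a delta head of layer $\ell$. The keys of $G_F$ are public, so the tester's search and the resulting $\phi_i$ are public. Each search made by $G_F$ either appears in $\tau_j$ or can be computed from $P$. Thus the vectors $\psi_{t,G'}$ for $t\in G_F$, and the matrix $\tilde A_{G_FG_F}$, are public too.

In case v, all summands of Eq. 5 are therefore public except those with source $G_S$ or $G_Z$. Alice can compute the replies that she would send to $G_F$, without sending them. From these she obtains $e^{G_S}_{G_F}$, then $\tilde u^{G_S}_{G_F}$ by Eq. 6, and finally her summand of Eq. 5. She announces only this summand. Bob does the same. This is the step that relies on the linearity of Eq. 1.

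Let $\pi_j$ collect the announcements over all lookups. By Eq. 7, it has at most

$$2bQ_\ell=12gbM/r\le\delta M$$

bits. The tester's view is a function of $j$ and $W_j=(P,\tau_j,U,\pi_j)$.

**Step 4: the products are hidden.** The vectors $z$ and $y^j$ have $M$ entries each. By (F1) and Eqs. 10 and 11,

$$\operatorname{def}(z\mid W_j)\le2\epsilon+4\delta,\qquad\frac1{r^2}\sum_j\operatorname{def}(y^j\mid W_j)\le2\epsilon+5\delta.$$

For fixed $P$ and $j$, the triple $(\tau_j,U,\pi_j)$ is the transcript of a protocol between Alice and Bob. By (F3), $S$ and $Z$ are independent given $W_j$. Since $W_j$ determines $x$, the vectors $y^j$ and $z$ are independent given $W_j$ as well.

Apply Lemma 4 with segment length $M_\ell/N_\ell$, which is even and at least $r$. Then average over $J$, which is independent of $(P,S,Z)$. This gives

$$\operatorname{def}(x^{(\ell)}\mid V)\le\operatorname{def}(x^{(\ell)}\mid J,W_J)\le2(2\epsilon+5\delta)+2(2\epsilon+4\delta)+\delta=8\epsilon+19\delta\le\epsilon_\ell.\qquad∎$$

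### B.4 Completing the Proof

The last block has at most $m+1$ positions. In the simulation it makes at most $g(m+1)\le Q_L$ lookups, and its initial text is fixed. It is therefore an $L$-tester, and its answer is a function of its view $V$.

Let $\gamma$ be the probability that this answer equals $x^{(L)}\in\mathbb F$. Fano's inequality gives $\mathbb H(x^{(L)}\mid V)\le1+(1-\gamma)\lambda$. By Lemma 5 and Eq. 7,

$$\gamma\le\epsilon_L+1/\lambda\le\varepsilon/2+\varepsilon/2=\varepsilon.$$

By Lemma 3 the simulation is a run, so it answers correctly on every input that the model solves. This proves Theorem 1. ∎

## C Proof of Theorem 2

For parts (a) and (b), give position $s$ the key $k_s=(1,s,s^2,s^3,s^4)$. For any positions $i,j$, possibly equal, there is an integer vector $w$ with entries $n^{O(1)}$ such that

$$\operatorname{ReLU}(k_s^\top w)=\operatorname{ReLU}\big(1-(s-i)^2(s-j)^2\big)=\mathbf 1\big[s\in\{i,j\}\big].$$

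All outputs in these two parts are integers. Rounding to the nearest integer removes the error allowed by Assumption 3.

**(a)** Each position keeps an estimate $\hat x_t\in\{0,\dots,|\mathbb F|-1\}$, initially zero. In every layer, both heads run the integer recurrence

$$u_t=c,\qquad u_t=c\,u_i,\qquad u_t=u_i+u_j,\qquad u_t=\hat x_t$$

on constant, scaling, sum and product lines, respectively. This has the form of Eq. 1 with $A=E$, so the weight bound gives Assumption 2. The two heads read the cached values of the line's operands. The position then updates $\hat x_t$ by applying its own operation in $\mathbb F$.

We claim that in layer $\ell$, the integer $u_t$ reduces to $x_t$ for every line of multiplicative depth less than $\ell$. A product line of such depth has operands of depth less than $\ell-1$. By induction on $\ell$, its estimate became correct in the previous layer. The other lines follow by induction on $t$. After layer $L+1$, every estimate is correct.

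**(b)** Identify field elements with integers in $\{0,\dots,|\mathbb F|-1\}$, and maintain $u_t=(x_t,x_t^2)$. A scaling line attends to its operand. A sum or product line attends to both operands and obtains $x_i+x_j$ and $x_i^2+x_j^2$ over the integers. These determine $x_ix_j$. The function $\sigma$ evaluates the line in $\mathbb F$ and returns the new pair. Finally, Eq. 2 reads $u_t$ at position $t$.

**(c)** All programs in the support have the same layout. Label each term of a dot product by the position at which that dot product is completed. Label each constant by its own position, and all other lines by $0$. Write $e_s$ for the label of position $s$.

Every position caches its current estimate, with $\beta_t=0$. Constants start with their true values. To fetch operand $i$, a head uses the logits $-\Gamma(e_s-i)^2$, which need key dimension $3$.

Choose $\Gamma$ and $p$ to be large enough multiples of $\lceil\log_2(n|\mathbb F|)\rceil$. The head then returns the average estimate over the positions labeled $i$, with error less than $1/(2n)$. The number of these positions is fixed by the layout, so their integer sum can be recovered exactly.

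Scaling and product lines use these sums to update their estimates. By induction, the scaling lines of level $\ell$ are correct after layer $2\ell-1$, and its product lines are correct after layer $2\ell$. The last line is correct after layer $2L+1$. ∎
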